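# A Short Proof That No Anytime Bandit Algorithm Is Perfect

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Can one bandit algorithm, facing infinitely many strategies $1,2,3,\ldots$, compete with the first $j$ of them almost as quickly as if it had been told $j$? Kleinberg [4] posed this question in terms of the *convergence time* $\tau(j,\delta)$, the number of trials after which the algorithm's expected average cost exceeds that of each of the first $j$ strategies by less than $\delta$. He achieved convergence time $j^{1+\alpha}\,\mathrm{poly}(1/\delta)$ for every $\alpha>0$, and also $j\,\mathrm{polylog}(j)\,2^{O(1/\delta)}$. His main theorem [4, Theorem 5.1] says that no algorithm is *perfect*, meaning that none achieves $j\,\mathrm{poly}(\log j,1/\delta)$.

We give a two-step proof of that theorem. Let strategy 1 cost $1/2$ and let every other strategy cost 1. An algorithm that competes with $n$ further strategies must try each of them with probability greater than $1/2$, because any one of them might have cost 0. These trials give it total regret greater than $n/4$ relative to strategy 1, which is too much for a perfect algorithm.

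The conflict between exploring too little and exploring too much is already the basis of Kleinberg's proof. That proof builds a random cost function with infinitely many levels, on blocks of doubly exponential size. It bounds the chance of finding a cheap strategy in terms of the number of strategies tried, and then treats two cases by estimating the joint probabilities of several events. We avoid the blocks and levels by fixing the horizon first and choosing the cost function afterwards. We avoid the cases and the conditioning by considering one strategy at a time.

The closest later work is Lattimore's lower bound on the price of favoring one arm [5, Theorem 1]. Our cost functions have the shape of his instances, in which one arm is best in a base instance and each alternative makes one other arm better still. Related constructions rule out adaptation to unknown smoothness [2, 6] or to an unknown number of optimal arms [1, 3, 8]. These results concern noisy feedback and are proved by change of measure. Lattimore's theorem is stated for Gaussian noise, so reaching Kleinberg's theorem by this route requires a version for bounded costs, together with a relative entropy calculation and a tuning of the gaps. Our observation is that none of this is needed. The gaps can all be $1/2$ and the noise can be removed, after which two runs with the same random seed are identical until the altered strategy is played. This last device is standard, and deterministic costs are also used for a different regret tradeoff in [7]. What we contribute is the resulting proof, whose only probabilistic tool is linearity of expectation.

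Section 2 recalls the definitions, and Section 3 contains the whole proof. Section 4, which is not needed for the theorem, draws quantitative conclusions from the same inequality.

## 2 Definitions

We use the model of [4], with strategy set $\mathbb N=\{1,2,\ldots\}$.

**Definition 2.1. (Algorithm, adversary, regret)** An *oblivious adversary* $\mathsf{ADV}$ is a sequence, possibly random, of cost functions $c_1,c_2,\ldots:\mathbb N\to[0,1]$. An *algorithm* $\mathsf{ALG}$ has a random seed $r$, independent of the adversary. In trial $t$ it plays a strategy $x_t\in\mathbb N$ determined by $r$ and the costs $c_1(x_1),\ldots,c_{t-1}(x_{t-1})$ that it has observed. Its *normalized regret* relative to a strategy $x$ is
$$
\overline R(\mathsf{ALG},\mathsf{ADV};x,T)=\mathbf E\left[\frac1T\sum_{t=1}^T\bigl(c_t(x_t)-c_t(x)\bigr)\right].
$$
When every $c_t$ equals one fixed function $f$, we say that the algorithm plays *against $f$* and write $\overline R(f;x,T)$.

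**Definition 2.2. (Anytime bandit algorithm, convergence time)** $\mathsf{ALG}$ is an *anytime bandit algorithm for $\mathbb N$* with *convergence time* $\tau:\mathbb N\times(0,\infty)\to\mathbb N$ if, for every oblivious adversary,
$$
\overline R(\mathsf{ALG},\mathsf{ADV};x,T)<\delta\qquad\text{whenever } x\le j \text{ and } T>\tau(j,\delta).
$$

Since we are proving lower bounds, we may take $\tau$ to be the pointwise least function with this property. It is then non-decreasing in $j$ and non-increasing in $\delta$.

## 3 Non-existence of perfect algorithms

The second assertion below is Kleinberg's theorem.

**Theorem 3.1.** *The convergence time of any anytime bandit algorithm for $\mathbb N$ satisfies*
$$
\max\left\{\tau\left(n+1,\tfrac14\right),\ \tau\left(1,\tfrac1{4m}\right)\right\}\ \ge\ mn
\qquad\text{for all } m,n\in\mathbb N. \tag{3.1}
$$
*In particular, $\tau(j,\delta)=O(j\log^d(j)\,\delta^{-d})$ is impossible for every positive integer $d$.*

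*Proof.* Put $T=mn$ and suppose that both terms of the maximum are less than $T$. Define $f(1)=1/2$ and $f(x)=1$ for $x\ge2$. For $2\le i\le n+1$, let $p_i$ be the probability that the algorithm, playing against $f$, chooses $i$ at least once in the first $T$ trials.

Let $f_i$ be $f$ with the cost of $i$ lowered to 0. Consider a seed for which the algorithm avoids $i$ for $T$ trials against $f$. With this seed it makes the same $T$ choices against $f_i$, since by induction it sees the same costs. It therefore pays at least $1/2$ in each trial. With any other seed it pays at least 0. As $f_i(i)=0$ and $T>\tau(n+1,\frac14)$, we obtain
$$
\frac{1-p_i}{2}\ \le\ \overline R(f_i;i,T)\ <\ \frac14,
\qquad\text{so}\qquad p_i>\frac12 .
$$

Against $f$, the expected number of trials spent away from strategy 1 is at least $\sum_i p_i$, and each such trial costs $1/2$ more than strategy 1. Hence
$$
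\overline R(f;1,T)\ \ge\ \frac1{2T}\sum_{i=2}^{n+1}p_i\ >\ \frac{n}{4T}\ =\ \frac1{4m}.
$$
This contradicts $T>\tau(1,\frac1{4m})$ and proves (3.1).

For the second assertion, take $n=m^d$. If $\tau(j,\delta)=O(j\log^d(j)\,\delta^{-d})$, then
$$
\tau\left(m^d+1,\tfrac14\right)=O(m^d\log^d m)
\qquad\text{and}\qquad
\tau\left(1,\tfrac1{4m}\right)\le\tau\left(2,\tfrac1{4m}\right)=O(m^d).
$$
For large $m$ both are less than $m^{d+1}=mn$, contradicting (3.1). ∎

The conclusion is the same if the $O(\cdot)$ bound is assumed only for $j\ge j_0$ and $\delta\le\delta_0$. Taking $j_0\ge2$ and $\delta_0\le 1/4$, monotonicity bounds the two terms by $\tau(m^d+1,\delta_0)$ and $\tau(j_0,\frac1{4m})$, and the same estimates apply to these.

## 4 Lower bounds on the dependence on $\delta$

Inequality (3.1) also measures what an algorithm pays in $\delta$ for being fast in $j$. The hypotheses below concern only the accuracy $1/4$, and the conclusions concern only strategy 1.

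**Corollary 4.1.** *Let $\tau$ be the convergence time of an anytime bandit algorithm for $\mathbb N$, and let $d,\alpha>0$.*

1. *If $\tau(j,\frac14)=O(j\log^d j)$, then $\tau(1,\delta)\ge\exp\bigl(\Omega(\delta^{-1/d})\bigr)$ as $\delta\to0$.*
2. *If $\tau(j,\frac14)=O(j^{1+\alpha})$, then $\tau(1,\delta)=\Omega(\delta^{-1-1/\alpha})$ as $\delta\to0$.*

*Proof.* Choose $C>0$ so that, for all $n\ge2$, the value $\tau(n+1,\frac14)$ is at most $Cn\ln^d n$ in the first case and at most $Cn^{1+\alpha}$ in the second. Put $m=\lfloor 1/(4\delta)\rfloor$ and, respectively,
$$
n=\left\lfloor \exp\left(\left(\tfrac{m}{2C}\right)^{1/d}\right)\right\rfloor
\qquad\text{or}\qquad
n=\left\lfloor \left(\tfrac{m}{2C}\right)^{1/\alpha}\right\rfloor .
$$
For small $\delta$ we have $n\ge2$ and $\tau(n+1,\frac14)\le mn/2$. Monotonicity and (3.1) then give $\tau(1,\delta)\ge\tau(1,\frac1{4m})\ge mn$, which yields both bounds. ∎

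For comparison, the algorithm of [4, Corollary 4.2] has convergence time $O(j\log^3(j)/\delta+2^{O(1/\delta)})$. Part 1 shows that the second term cannot be reduced to $2^{o(\delta^{-1/3})}$. The algorithm of [4, Corollary 4.1] meets the hypothesis of part 2 and has $\tau(1,\delta)=O(\delta^{-2-2/\alpha})$ up to logarithmic factors. Its exponent is therefore within a factor of two of the best possible. We do not determine the optimal exponent in either case.
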